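# The Sharp Step-Size for Euler Discretizations of Optimization Flows without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

A contracting optimization flow passes its convergence on to its Euler discretizations, under a step-size condition involving only its rate $\gamma$ and its Lipschitz constant $\ell$. We ask what remains of this principle when the flow is only known to converge, with rate $\gamma$, on every smooth strongly convex function. We answer this question for flows that are linear in the state and in one gradient, with any number of states. We first prove that the explicit and implicit Euler methods converge with rate $\gamma/4$ whenever the step-size is at most a universal constant times $\gamma^{7/4}\ell^{-11/4}$. No Lyapunov function or bound on the size of the transients has to be supplied. We then prove that this step-size is optimal up to a constant factor, for both methods and for every condition number.

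## 1 Introduction

**Problem statement and motivation.** An optimization flow is a system of ordinary differential equations (ODEs) whose trajectories approach the minimizer of an objective function. It becomes an algorithm after discretization, and one would like the convergence of the algorithm to follow from that of the flow. Cisneros-Velarde and Bullo (2021) obtain this for *contracting* flows. If the contraction rate is $\gamma$ and the Lipschitz constant is $\ell$, then implicit Euler converges for every step-size $h$, and explicit Euler converges for $h<2\gamma/\ell^2$.

Contraction is a restrictive hypothesis. For the flows in that work, it forces $\ell/\gamma$ to be at least the condition number (Remark 2.1), which excludes the accelerated regime. The analysis of an accelerated flow usually gives something weaker: convergence with rate $\gamma$ for every objective in a class. We therefore ask:

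> *If this is all that we know about a flow, do $\gamma$ and $\ell$ still determine a safe step-size? If so, how large is it?*

We show that they do, and that the largest safe step-size has order $\ell^{-1}(\gamma/\ell)^{7/4}$.

**Literature review.** The search for general principles that turn flows into algorithms goes back at least to Su et al. (2016). Most results concern particular flows and use a particular Lyapunov function (Zhang et al., 2018; Shi et al., 2019; Muehlebach and Jordan, 2019; Sanz-Serna and Zygalakis, 2021). For an arbitrary exponentially stable system, one can compare the flow with its discretization over a finite time interval (Stuart and Humphries, 1996). This requires $h\ell\le(2K)^{-O(\ell/\gamma)}$, where $K$ bounds the transient growth. We know of no earlier general guarantee without contraction that is polynomial in $\gamma/\ell$ or independent of $K$.

Our tools come from absolute stability theory. The multipliers of O'Shea (1967) and Zames and Falb (1968) were brought to optimization by Lessard et al. (2016), and Freeman (2018) used noncausal ones to certify rates. Zhang et al. (2022) describe the dual obstructions to multipliers. Kharitenko and Scherer (2022) prove that the discrete-time multiplier test is exact when all dimensions are allowed.

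The closest recent works characterize exact worst-case rates by mixtures of spirals. Pokutta and Stellato (2026) do so for Nesterov's method. Pasechnyuk-Vilensky and Takáč (2026) do so for stationary linear methods, and determine which members of a momentum family retain the rate of the heavy-ball flow. These works analyze a given method, or discretizations of a given flow. We use the same duality to bound the step-size uniformly over all flows.

**Contributions.**

- We prove that both Euler methods inherit the convergence of the flow, losing at most a factor $4$ in the rate, when $h\le c_0\gamma^{7/4}\ell^{-11/4}$. The constant $c_0$ is universal.
- We construct convergent flows whose Euler discretizations diverge at a step-size of this order. Thus the exponent is sharp, and it is the same for both methods.

**Paper organization.** Section 2 defines the class of flows. Section 3 states the convergence guarantee, Section 4 states its optimality, and Section 5 concludes. All proofs are in the Appendix.

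## 2 Preliminaries and notation

### 2.1 Notation and definitions

Fix $0<\mu<L$ and put $\kappa=L/\mu$. Let $\mathcal S_{\mu,L}$ be the class of $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^n$, for any $n$. We consider the flows

$$\dot z=(A\otimes I_n)z+(B\otimes I_n)\nabla f\big((C\otimes I_n)z\big),\tag{1}$$

where $A\in\mathbb R^{d\times d}$ and $B,C^\top\in\mathbb R^d$. We assume that some $\mathbf e\in\mathbb R^d$ satisfies $A\mathbf e=0$ and $C\mathbf e=1$. Then $z^*=\mathbf e\otimes\arg\min f$ is an equilibrium.

This class includes the gradient flow, the heavy-ball flow, and the Accelerated-Contracting-Nesterov (ACCONEST) flow of Cisneros-Velarde and Bullo (2021). The last of these has

$$A=\begin{bmatrix}-1&1\\-\beta&\beta\end{bmatrix},\quad B=-\frac1L\begin{bmatrix}1\\1+\beta\end{bmatrix},\quad C=\begin{bmatrix}0&1\end{bmatrix},\quad\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

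We call (1) a *$(\gamma,\ell)$-flow*, with $\gamma>0$, if there is $K<\infty$ such that, for every $f\in\mathcal S_{\mu,L}$, the vector field is $\ell$-Lipschitz and every trajectory satisfies

$$\|z(t)-z^*\|\le Ke^{-\gamma t}\|z(0)-z^*\|.$$

The norm is Euclidean. Weights of the form $P\otimes I_n$ are covered by a change of basis.

If $F$ is the vector field, the explicit and implicit Euler discretizations are $z_{k+1}=z_k+hF(z_k)$ and $z_{k+1}=z_k+hF(z_{k+1})$. A discretization *has rate $c$* if

$$\|z_k-z^*\|\le K'e^{-chk}\|z_0-z^*\|$$

for some $K'$ independent of $n$, $f$, $z_0$ and $k$.

**Remark 2.1 (Limits of contraction).** Put $A_\mu=A+\mu BC$ and $A_L=A+LBC$, so that $A_L\mathbf e=\kappa A_\mu\mathbf e$. Contraction with rate $\gamma$ implies $\|A_\mu\mathbf e\|\ge\gamma\|\mathbf e\|$, and hence $\ell/\gamma\ge\kappa$. By contrast, a suitably scaled heavy-ball flow is a $(\gamma,\ell)$-flow with $\ell/\gamma=O(\sqrt\kappa)$.

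For the ACCONEST flow, $A_\mu$ is a non-scalar matrix with characteristic polynomial $(s+\kappa^{-1/2})^2$. The contraction rate $\kappa^{-1/2}$ stated in Theorem 4.1 of the cited work therefore cannot hold in any norm. We do not use that theorem.

### 2.2 Review of basic results

For a finite measure $\xi$ on $\mathbb R$, write $\hat\xi(\omega)=\int e^{-i\omega\tau}\xi(d\tau)$, and let $\|\hat\xi\|_1$ denote the total variation of $\xi$. We use four classical facts.

**(F1) Convex interpolation** (Moreau, 1965; Taylor et al., 2017). Let $(y_j,u_j)$ be any family of pairs in a real Hilbert space, and put $v_j=(L-\mu)y_j-u_j$. The following are equivalent:

- $\nabla f(y_j)=\mu y_j+u_j$ for some $L$-smooth, $\mu$-strongly convex $f$ minimized at $0$;
- $u_j\in\partial\varphi(v_j)$ for some closed convex $\varphi\ge0$ with $\varphi(0)=0$.

**(F2) Wiener–Hopf factorization** (Feller, 1971, §XVIII.3). Let $\nu\ge0$ have mass less than $1$. Let $\xi_+$ and $\xi_-$ be the restrictions of $\sum_{j\ge1}\nu^{*j}/j$ to $[0,\infty)$ and $(-\infty,0)$. Then $e^{-\hat\xi_\pm}=1-\hat\alpha_\pm$, where $\alpha_\pm\ge0$ have mass less than $1$ and are carried by the same half-lines.

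**(F3) Bounded real lemma** (see Rantzer, 1996). Suppose that a strictly proper real rational function has no poles, and has modulus less than $1$, on $|s|\ge1$. Then it has a minimal realization $C_0(sI-A_0)^{-1}B_0$ with $\|A_0\|,\|B_0\|,\|C_0\|\le1$.

**(F4) Bernstein's inequality.** A bounded function $u$ with spectrum in $[-W,W]$ satisfies $\|u'\|_\infty\le W\|u\|_\infty$.

## 3 Stability of Euler discretizations without contraction

**Theorem 3.1 (A universal step-size).** *There is an absolute constant $c_0>0$ with the following property. Consider any $(\gamma,\ell)$-flow and any step-size*

$$0<h\le c_0\,\gamma^{7/4}\ell^{-11/4}.$$

*Then*

1. *the explicit Euler discretization has rate $\gamma/4$;*
2. *the implicit Euler discretization is well defined and has rate $\gamma/4$.*

**Remark 3.2 (Comparison with the contraction guarantee).** Asymptotically, Theorem 3.1 gives $O((\ell/\gamma)^{11/4})$ iterations per digit of accuracy. For every flow with $\ell/\gamma=O(\sqrt\kappa)$, this is $O(\kappa^{11/8})$. The explicit Euler guarantee from contraction has order $(\ell/\gamma)^2$, which is at least $\kappa^2$ whenever it applies. Particular flows can tolerate much larger steps than either guarantee allows.

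**Remark 3.3 (About the constants).** The step-size does not depend on $K$, $\kappa$, $d$ or $n$. The constant $K'$ of the discretization may depend on the flow and on $h$, and we do not estimate it.

## 4 Optimality of the step-size

**Theorem 4.1 (Convergent flows with divergent discretizations).** *Fix $0<\mu<L$ and either Euler method. There is a constant $C_\kappa$ such that, whenever $\ell/\gamma\ge C_\kappa$, there exist*

1. *a $(\gamma,\ell)$-flow,*
2. *a step-size $0<h\le C_\kappa\gamma^{7/4}\ell^{-11/4}$, and*
3. *a function $f\in\mathcal S_{\mu,L}$ and an initial state $z_0\neq z^*$,*

*for which the Euler iterates satisfy $\|z_k-z^*\|=e^{\gamma hk}\|z_0-z^*\|$ for all $k\ge0$.*

The two theorems together answer our question.

**Corollary 4.2 (The sharp threshold).** *For either Euler method, let $h^*$ be the supremum of all $h_0$ such that, for every $h\le h_0$, the discretization of every $(\gamma,\ell)$-flow converges on all of $\mathcal S_{\mu,L}$. If $\ell/\gamma\ge C_\kappa$, then*

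$$c_0\,\gamma^{7/4}\ell^{-11/4}\le h^*\le C_\kappa\,\gamma^{7/4}\ell^{-11/4}.$$

**Remark 4.3 (What contraction provides).** Up to constants, contraction enlarges the safe explicit step by the factor $(\ell/\gamma)^{3/4}$. It also accounts for the advantage of the implicit method, since without it the two thresholds have the same order.

**Remark 4.4 (Origin of the exponent).** The proof of Theorem 3.1 measures a hypothetical slow trajectory by two quantities, $S$ and $Z$. The convergence margin of the flow controls $S$, and it controls $Z$ with a loss of $\ell/\gamma$. The Euler error is $h\ell^2/\gamma$ times an intermediate quantity, which loses only $(\ell/\gamma)^{3/4}$.

## 5 Conclusion

Convergence of a flow (1) on the whole class $\mathcal S_{\mu,L}$ is enough to guarantee the convergence of its Euler discretizations at a polynomial step-size. We determined the largest such step-size up to a constant factor.

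The flows in Theorem 4.1 come with no bound on their number of states, and $\kappa$ stays fixed while $\ell/\gamma$ grows. Our results do not determine the threshold for a bounded number of states, or under the additional restriction $\ell/\gamma=O(\sqrt\kappa)$. The corresponding thresholds for higher-order integrators are another natural question.

## References

- Cisneros-Velarde, P. and Bullo, F. (2021). A contraction theory approach to optimization algorithms from acceleration flows. arXiv:2105.08832.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley.
- Freeman, R. A. (2018). Noncausal Zames–Falb multipliers for tighter estimates of exponential convergence rates. *American Control Conference*.
- Kharitenko, A. and Scherer, C. W. (2022). On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.
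- Lessard, L., Recht, B., and Packard, A. (2016). Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26.
- Megretski, A. and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42.
- Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93.
- Muehlebach, M. and Jordan, M. I. (2019). A dynamical systems perspective on Nesterov acceleration. *ICML*.
- O'Shea, R. (1967). An improved frequency time domain stability criterion for autonomous continuous systems. *IEEE Trans. Automat. Control*, 12.
- Pasechnyuk-Vilensky, D. and Takáč, M. (2026). Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584.
- Pokutta, S. and Stellato, B. (2026). The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125.
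- Rantzer, A. (1996). On the Kalman–Yakubovich–Popov lemma. *Systems Control Lett.*, 28.
- Sanz-Serna, J. M. and Zygalakis, K. C. (2021). The connections between Lyapunov functions for some optimization algorithms and differential equations. *SIAM J. Numer. Anal.*, 59.
- Shi, B., Du, S. S., Su, W., and Jordan, M. I. (2019). Acceleration via symplectic discretization of high-resolution differential equations. *NeurIPS*.
- Stuart, A. M. and Humphries, A. R. (1996). *Dynamical Systems and Numerical Analysis*. Cambridge University Press.
- Su, W., Boyd, S., and Candès, E. J. (2016). A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17.
- Taylor, A. B., Hendrickx, J. M., and Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.*, 161.
- Vigon, V. (2002). *Simplifiez vos Lévy en titillant la factorisation de Wiener–Hopf*. PhD thesis, INSA de Rouen.
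- Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6.
- Zhang, J., Carrasco, J., and Heath, W. P. (2022). Duality bounds for discrete-time Zames–Falb multipliers. *IEEE Trans. Automat. Control*, 67.
- Zhang, J., Mokhtari, A., Sra, S., and Jadbabaie, A. (2018). Direct Runge–Kutta discretization achieves acceleration. *NeurIPS*.

# Appendix

## A Multipliers and witnesses

Lemmas A.2–A.4 are versions of the multiplier and duality results cited in the Introduction. We prove them in the form that we need. Lemma A.1 concerns when two one-sided factors form a Wiener–Hopf pair, a question studied by Vigon (2002).

Translate the minimizer to $0$ and omit Kronecker products. Let $\eta=0$, $h$ or $-h$ denote the flow, explicit Euler or implicit Euler, respectively. The time set $\mathbb T$ is $\mathbb R$ if $\eta=0$, and $h\mathbb Z$ otherwise. Put $s_\eta(p)=(e^{\eta p}-1)/\eta$, with $s_0(p)=p$, and define

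$$G(s)=1-(L-\mu)C(sI-A_\mu)^{-1}B=\frac{\det(sI-A_L)}{\det(sI-A_\mu)},\qquad G_\eta=G\circ s_\eta.$$

A *multiplier* is a function $\psi=a-\hat\nu$, where $\nu\ge0$ has mass less than $a$. It is *on $\mathbb T$* if $\nu$ is carried by $\mathbb T$. We have $\operatorname{Re}\psi\ge\psi(0)>0$ and

$$\log\psi=\log a-\hat\xi,\qquad\xi=\sum_{j\ge1}\frac{\nu^{*j}}{ja^j}.$$

Let $P_r(y)=r/(\pi(r^2+y^2))$ be the Poisson kernel. Define $\psi_r$ by $\log\psi_r=P_r*\log\psi$, which replaces $\xi$ by $e^{-r|\tau|}\xi$. If $\nu$ has a first moment, put $J[\psi]=\widehat{|\tau|\xi}$.

**Lemma A.1 (Smoothing a multiplier).** *The function $\psi_r=a-\hat\nu_r$ is a multiplier on the same time set, and $\int e^{\pm r\tau}d\nu_r<a$. If $\nu$ has a first moment, then*

$$\|\psi J[\psi]\|_1\le2\int|\tau|\,d\nu.$$

*Proof.* Take $a=1$. By (F2), $\nu=\alpha_++\alpha_--\alpha_+*\alpha_-$. Put $\alpha_\pm^r=e^{-r|\tau|}\alpha_\pm$. On each half-line, multiplication by $e^{-r|\tau|}$ respects convolution. Hence $\psi_r=(1-\hat\alpha^r_+)(1-\hat\alpha^r_-)$.

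The triangle inequality gives $\alpha_+^r*\alpha_-^r\le e^{-r|\tau|}(\alpha_+*\alpha_-)$, so $\nu_r\ge e^{-r|\tau|}\nu\ge0$. Moreover,

$$1-\int e^{\pm r\tau}d\nu_r=\Big(1-\int e^{\pm r\tau}d\alpha_+^r\Big)\Big(1-\int e^{\pm r\tau}d\alpha_-^r\Big)>0.$$

Since $\psi_r(0)\ge\psi(0)$, the mass of $\nu_r$ is at most that of $\nu$. Therefore $\|\psi_r-\psi\|_1\le2\int(1-e^{-r|\tau|})d\nu$. Divide by $r$ and let $r\downarrow0$. ∎

**Lemma A.2 (A multiplier gives a rate).** *Let $c>0$. Suppose that $s_\eta(p)$ is not an eigenvalue of $A_\mu$ or $A_L$ for $\operatorname{Re}p\ge-2c$, and that $3|\eta|\max(\|A_\mu\|,\|A_L\|)<1$. If a multiplier on $\mathbb T$ satisfies*

$$\inf_\omega\operatorname{Re}\big(\psi(\omega)G_\eta(-2c+i\omega)\big)>0,$$

*then the system has rate $c$.*

*Proof.* On $\operatorname{Re}p\ge-2c$, the function $\arg G_\eta$ is bounded and harmonic, and it vanishes on the real axis. The continuous function $\arg\psi(\omega)+\arg G_\eta(-2c+i\omega)$ vanishes at $0$, so its supremum norm is less than $\pi/2$. Convolving with $P_c$ gives

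$$\operatorname{Re}\big(\psi_c(\omega)G_\eta(-c+i\omega)\big)\ge\alpha\quad\text{for some }\alpha>0.\tag{2}$$

Extend signals by zero to the past. Write $\tilde u(t)=e^{ct}u(t)$ and $\|u\|_c=\|\tilde u\|_{L^2(\mathbb T)}$. Let $H$ be the causal operator with transfer function $(1-G_\eta)/(L-\mu)$, which is bounded in this norm. For $\theta\in[0,1]$, consider

$$y=Hu+w,\qquad u=\theta(\nabla f(y)-\mu y).$$

These equations have a unique causal solution; in the implicit case this follows from the bound on $|\eta|$. Our system is the case $\theta=1$, with $w$ the free response of the linear part.

Suppose that $\|u\|_c$ and $\|w\|_c$ are finite, and put $v=(L-\mu)y-u=-G_\eta u+(L-\mu)w$. Take $\varphi$ from (F1). Its conjugate $\varphi^*$ is also nonnegative. By the Fenchel–Young inequality,

$$\langle\tilde u,\tilde v(\cdot-\tau)\rangle\le e^{c\tau}\int e^{2ct}\varphi(v)\,dt+e^{-c\tau}\int e^{2ct}\varphi^*(u)\,dt,$$

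with equality at $\tau=0$. The integrals are sums in discrete time. The moment bounds in Lemma A.1 now give $\langle\tilde u,\psi_c\tilde v\rangle\ge0$. By (2) and Parseval's identity, $\|u\|_c+\|y\|_c\le K_1\|w\|_c$, with $K_1$ independent of $\theta$, $f$ and $n$.

We remove the assumption $\|u\|_c<\infty$ by the homotopy argument of Megretski and Rantzer (1997). It holds for all $w$ at $\theta=0$. If it holds at $\theta$, causality gives the same estimate on every finite time interval. Treat the change from $\theta$ to $\theta'$ as an extra input. This input can be absorbed whenever $|\theta'-\theta|K_1\|H\|(L-\mu)\le1/2$, so finitely many steps reach $\theta=1$.

Finally, variation of constants and the Cauchy–Schwarz inequality give $\|z(t)\|\le K'e^{-ct}\|z(0)\|$. ∎

In the next two lemmas, $c\in\mathbb R$ is such that $s_\eta(-c+i\omega)$ avoids the spectrum of $A_\mu$ at the frequencies considered. A *witness at level $c$* is a finite, nonzero, even, compactly supported measure $m\ge0$ whose correlation

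$$R(\tau)=-\int G_\eta(-c+i\omega)e^{-i\omega\tau}\,m(d\omega)$$

satisfies $R(0)\ge0$ and $R(\tau)\le R(0)$ for all $\tau\in\mathbb T$.

**Lemma A.3 (A witness gives a trajectory).** *Given a witness at level $c$, there are an $L$-smooth, $\mu$-strongly convex function on the real Hilbert space $L^2(m;\mathbb C)$, minimized at $0$, and a trajectory with $\|z(t)\|=e^{-ct}\|z(0)\|>0$. In particular, a $(\gamma,\ell)$-flow has no witness at a level $c<\gamma$.*

*Proof.* With $p=-c+i\omega$, put $u(t)=e^{pt}$ and $z(t)=(s_\eta(p)I-A_\mu)^{-1}Bu(t)$. Then $v=(L-\mu)Cz-u=-G_\eta(p)u$. For $t,t'\in\mathbb T$,

$$\langle u(t),v(t')\rangle=e^{-c(t+t')}R(t-t')\le\tfrac12R(0)\big(e^{-2ct}+e^{-2ct'}\big),$$

with equality at $t=t'$. Hence $u(t)\in\partial\varphi(v(t))$ for

$$\varphi(x)=\max\Big\{0,\ \sup_{t\in\mathbb T}\big(\langle u(t),x\rangle-\tfrac12R(0)e^{-2ct}\big)\Big\}.$$

By (F1), $z$ is a trajectory for some $f$.

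For the last claim, restrict $f$ to increasing finite-dimensional subspaces with dense union. By Grönwall's inequality, the corresponding trajectories converge to $z$ on bounded time intervals. Thus $z$ obeys the bound defining a $(\gamma,\ell)$-flow. ∎

**Lemma A.4 (Alternative).** *For each $W>0$, either there is a witness at level $c$ carried by $[-W,W]$, or some multiplier on $\mathbb T$ satisfies $\operatorname{Re}(\psi(\omega)G_\eta(-c+i\omega))>0$ on $[-W,W]$.*

*Proof.* Put $g(\omega)=G_\eta(-c+i\omega)$. Consider the convex cone in $C[-W,W]$ generated by the even functions $\operatorname{Re}g$ and $\operatorname{Re}((1-e^{-i\omega\tau})g)$, for $\tau\in\mathbb T$. If it contains a strictly positive function, adding a small positive multiple of $\operatorname{Re}g$ gives the multiplier. Otherwise, the Hahn–Banach theorem separates it from the open cone of strictly positive functions. The separating measure, after symmetrization, is a witness. ∎

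## B Proof of Theorem 3.1

Rescale time so that $\gamma=4$, and let $h\le\varepsilon\ell^{-11/4}$ for a small absolute constant $\varepsilon$. The constants in $O(\cdot)$ and $\lesssim$ are absolute and independent of $\varepsilon$.

Testing the flow on quadratics shows that $A_\mu$ and $A_L$ have norm at most $\ell$ and spectrum in $\operatorname{Re}s\le-4$. In particular, $\ell\ge4$. Since $(L-\mu)\|B\|\|C\|=\|A_L-A_\mu\|\le2\ell$,

$$|G(s)-1|\le\frac{2\ell}{|s|-\ell},\qquad|G'(s)|\le\frac{2\ell}{(|s|-\ell)^2}\qquad(|s|>\ell).\tag{3}$$

The implicit method is well defined because $h\ell<1$. If $s_\eta(p)$ is an eigenvalue of $A_\mu$ or $A_L$, then $\operatorname{Re}p\le-4+O(h\ell^2)<-3$. By Lemmas A.2 and A.4 and periodicity, it suffices to show that **the Euler method has no witness at level $2$ on $[-\pi/h,\pi/h]$**. Write $g(\omega)=G_\eta(-2+i\omega)$.

**Step 1: a multiplier with a phase margin.** By Lemmas A.3 and A.4, for any $W$ there is a multiplier $\psi^\circ$ with $\operatorname{Re}(\psi^\circ(\omega)G(-3+i\omega))>0$ on $[-W,W]$. The function

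$$\Theta(r,\omega)=\arg G(-3+r+i\omega)+\arg\psi^\circ_r(\omega)$$

is bounded, harmonic for $r>0$, and odd in $\omega$. By (3), we can choose $W$ so large that $|\Theta(0,\cdot)|\le\pi/2+h\ell$. Comparison with the Poisson integral of the sign function gives

$$|\Theta(r,\omega)|\le\arctan(|\omega|/r)+h\ell.\tag{4}$$

In particular, $|\arg G|\le4$ on $\operatorname{Re}s\ge-3$.

Let $\psi=\psi_1^\circ=a-\hat\nu$, scaled so that $\psi(0)=1$, and put $J=J[\psi]$. Lemma A.1 gives $\int(e^{\pm\tau}-1)d\nu\le1$. Hence $|\int\tau\,d\nu|\le1$ and $\int\tau^2d\nu\le2$, so

$$|\psi(\omega)|\le1+|\omega|+\omega^2.\tag{5}$$

**Step 2: a decomposition of $\psi J$.** For $q\ge0$, let $U_q=\sum_{j\ge0}\nu^{*j}/(a+q)^{j+1}$. This measure has transform $1/(q+\psi)$ and mass $1/(q+1)$.

The concave function $x\mapsto a-\int e^{x\tau}d\nu$ equals $1$ at $0$ and is positive at $\pm1$. It is therefore at least $1/2$ at $\pm1/2$, which gives $\int e^{\pm\tau/2}dU_q\le1/(q+\frac12)$. Using $\tau^2\le8(\cosh(\tau/2)-1)$ and then Cauchy–Schwarz,

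$$\int\tau^2dU_q\le\frac8{(q+1)^2},\qquad\int|\tau|\,dU_q\le\frac3{(q+1)^{3/2}}.$$

Termwise integration shows that $J[q+\psi]=\int_q^\infty\widehat{|\tau|U_{q'}}\,dq'$. Hence

$$\|J[q+\psi]\|_1\le6(q+1)^{-1/2},\qquad\text{and in particular }\|J\|_1\le6.$$

For $q>0$, the function

$$\psi^{(q)}=\frac{q\psi}{q+\psi}=q-q^2\hat U_q$$

is a multiplier with $\|\psi^{(q)}\|_1\le2q$ and $|\psi^{(q)}|\le|\psi|$. These three properties hold for any multiplier in place of $\psi$.

Set $\lambda=\sqrt\ell$ and $\chi=\psi^{(\lambda)}J[\psi^{(\lambda)}]$. Logarithms add, so $J=J[\psi^{(\lambda)}]+J[\lambda+\psi]$. Therefore

$$\psi J=\chi+\psi\big(\chi/\lambda+J[\lambda+\psi]\big).$$

Lemma A.1 and the estimates above give

$$\|\chi\|_1\le6\lambda^{1/2},\qquad|\psi J-\chi|\le12\lambda^{-1/2}|\psi|.\tag{6}$$

**Step 3: the phase of the Euler method.** Let $\phi$ be a dilate of a fixed smooth even cutoff, with $0\le\phi\le1$, equal to $1$ on $[-30\ell,30\ell]$ and supported in $[-60\ell,60\ell]$. Put $\delta(\omega)=-\eta\omega^2\phi(\omega)/2$. By scaling,

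$$\|\phi\|_1\lesssim1,\qquad\|\delta\|_1\lesssim h\ell^2\le\varepsilon\ell^{-3/4}.$$

We claim that

$$\arg g(\omega)=\arg G(-2+\delta+i\omega)+O(h\ell)\qquad(|\omega|\le\pi/h).$$

To see this, compare the points $s_\eta(-2+i\omega)$ and $-2+\delta+i\omega$.

- If $|\omega|\le30\ell$, they are $O(h\ell+h^2\ell^3)=O(h\ell)$ apart. The bounded harmonic function $\arg G$ has gradient $O(1)$ between them.
- If $|\omega|>30\ell$, they are $O(h\omega^2)$ apart. The number $s_\eta(i\omega)$ has modulus at least $2|\omega|/\pi$ and makes an angle of at most $\pi/2$ with $i\omega$. Thus the segment between the two points lies in $|s|\ge|\omega|/3$, where (3) gives $|G'/G|\lesssim\ell/\omega^2$.

Since $J=\partial_r\log\psi^\circ_r|_{r=1}$, Taylor's formula for the bounded harmonic function $\arg\psi^\circ_r$ gives $\arg\psi^\circ_{1+\delta}=\arg(\psi(1+\delta J))+O(\delta^2)$. Applying (4) with $r=1+\delta$, we obtain

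$$\big|\arg\big(\psi(1+\delta J)g\big)\big|\le\arctan\frac{|\omega|}{1+\delta}+O(h\ell+\delta^2).\tag{7}$$

Now set

$$\Lambda=\ell^3/\varepsilon,\qquad\Psi=\psi^{(\Lambda)},\qquad Q=\operatorname{Re}\big(\Psi(1+\delta J)g\big).$$

For $|\omega|\le60\ell$, (5) gives $\Psi=\psi(1+O(\varepsilon/\ell))$. The error in (7) is also $O(\varepsilon/\ell)$, while the arctangent is at most $\pi/2-1/(200\ell)$. Hence

$$Q\gtrsim|\psi g|/\ell\qquad(|\omega|\le60\ell).\tag{8}$$

For $|\omega|>60\ell$, we have $\delta=0$ and $\operatorname{Re}g\ge1/2$. The identity $\Psi=|\Psi|^2(1/\bar\psi+1/\Lambda)$ and (7) give

$$Q\ge-O(h\ell)|\Psi|+\frac{|\Psi|^2}{2\Lambda}\ge-O(\Lambda h^2\ell^2)\qquad(60\ell<|\omega|\le\pi/h).\tag{9}$$

**Step 4: estimates for a witness.** Suppose that $m$ is a witness at level $2$. Write

$$[b](\tau)=-\int b(\omega)g(\omega)e^{-i\omega\tau}\,m(d\omega).$$

Thus $R=[1]$ and $\|[b_1b_2]\|_\infty\le\|b_1\|_1\|[b_2]\|_\infty$. Define

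$$X=\|[\phi]\|_\infty,\qquad Z=\int\phi|\psi g|\,dm,\qquad S=\sup_{\mathbb R}R+\int|Q|\,dm.$$

By (8), $Z\lesssim\ell S$. By (F4), $\|[\phi]''\|_\infty\lesssim\ell^2X$.

We first control the high frequencies. The inequality $R(h)+R(-h)\le2R(0)$ gives

$$\int(1-\phi)(1-\cos h\omega)\operatorname{Re}g\,dm\le\tfrac12h^2\|[\phi]''\|_\infty.$$

On the support of $1-\phi$ we have $|g-1|\le1/2$. Hence

$$\int(1-\phi)\omega^2dm\lesssim\ell^2X,\qquad m\{|\omega|>60\ell\}\lesssim X.\tag{10}$$

It follows that $\|R''\|_\infty\lesssim\ell^2X$. Since $R\le R(0)$ on $h\mathbb Z$, linear interpolation gives

$$\sup R-R(0)\lesssim h^2\ell^2X.\tag{11}$$

We next bound $X$ by $S$. The function $Y=[1/\bar\Psi]$ is bounded above and nearly odd, so it is also bounded below. In detail, $1/\bar\Psi=1/\bar\psi+1/\Lambda$ is the transform of a nonnegative measure of mass at most $2$. Hence $Y\le2\sup R$ and $|\Psi|\ge1/2$. The function $Y_1=[(1+\delta J)/\bar\Psi]$ satisfies $\|Y_1-Y\|_\infty\le\frac14\|Y\|_\infty$ and

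$$|Y_1(\tau)+Y_1(-\tau)|=2\Big|\int\frac{Q\cos\omega\tau}{|\Psi|^2}\,dm\Big|\le8\int|Q|\,dm.$$

Thus $-Y(\tau)\le2\sup R+8\int|Q|\,dm+\frac12\|Y\|_\infty$, and so $\|Y\|_\infty\le16S$.

Multiply the identity

$$1=\frac{\overline{\Psi^{(\lambda)}}}{\bar\Psi}+\frac{\bar\Psi}{\lambda+\bar\Psi}$$

by $\phi$ and apply $[\,\cdot\,]$. This gives

$$X\lesssim\lambda\|Y\|_\infty+Z/\lambda\lesssim\ell^{1/2}S.\tag{12}$$

**Step 5: the contradiction.** By definition, $\int Q\,dm=-[\Psi](0)-[\Psi\delta J](0)$. For the first term, (11) gives

$$[\Psi](0)=\Lambda R(0)-\Lambda^2\int R\,dU_\Lambda\ge\tfrac12\sup R-O(\Lambda h^2\ell^2X).$$

For the second, (6) and $\Psi=\psi(1+O(\varepsilon/\ell))$ give $|\Psi J-\chi|\lesssim\lambda^{-1/2}|\psi|$ on the support of $\phi$. Also, $[\delta]=\frac\eta2[\phi]''$. Therefore

$$|[\Psi\delta J](0)|\lesssim h\ell^2\big(\lambda^{1/2}X+\lambda^{-1/2}Z\big)\lesssim h\ell^{11/4}S.$$

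By (9) and (10), $\int|Q|\,dm\le\int Q\,dm+O(\Lambda h^2\ell^2X)$. Combining these estimates with (12),

$$S\lesssim\big(\Lambda h^2\ell^{5/2}+h\ell^{11/4}\big)S\le2\varepsilon S.$$

For small $\varepsilon$, this forces $S=0$, and hence $X=Z=0$. Since $\psi g$ does not vanish, (10) then gives $m=0$. This contradiction finishes the proof. ∎

## C Proof of Theorem 4.1

We start from a trigonometric polynomial with two equal maxima, at $0$ and $1$. We then build a convergent flow for which a small perturbation of this polynomial is a correlation. The Euler error favors the maximum at $0$, which produces a witness.

Fix a small $\varepsilon=\varepsilon(\kappa)>0$. Let $N$ be an even perfect square, sufficiently large in terms of $\varepsilon$. Implied constants are absolute unless marked by a subscript $\varepsilon$. Put

$$T=\pi\sqrt N,\qquad\gamma=\varepsilon^2/N,\qquad h=\varepsilon N^{-9/2},\qquad\eta=\pm h.$$

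Upper signs refer to explicit Euler and lower signs to implicit Euler. We construct a $(\gamma,20N)$-flow whose discretization has a finitely supported witness at level $-\gamma$.

For an integer $k$, write $x=k/N$ and $\langle k\rangle=\operatorname{dist}(k,N\mathbb Z)$. Let $\mathcal K=\{k:|k|<2N,\ \langle k\rangle>0\}$. For $k\in\mathcal K$, let $w_k$ be the principal square root of $1-e^{-2\pi ix}$, so that $|w_k|^2\asymp\langle k\rangle/N$.

**Step 1: the polynomial.** Let $j_0=1$ for explicit Euler and $j_0=2$ for implicit Euler. Define two $N$-periodic sequences by

$$a(j)=\tfrac N2\big(1_{\{j=j_0\}}+1_{\{j=1-j_0\}}\big)-1,\qquad b(j)=4-\tfrac{16}N\big|j-\tfrac12\big|\qquad(-N/2<j\le N/2).$$

Both have mean zero and are symmetric about $1/2$.

Let $\Phi(t)=(\sin\pi t/\pi t)^2$ and $\mathcal Ia(t)=\sum_{j\in\mathbb Z}a(j)\Phi(t-j)$. The weights $\Phi(t-j)$ sum to $1$. At the integers, $\mathcal Ia$ equals $a$ and has zero derivative. Define

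$$R^0(t)=\cos^2(\pi t)\,\mathcal Ib(t)-\sin^2(\pi t)\,\mathcal Ia(t).$$

The Fourier transform of $\Phi$ at frequency $2\pi x$ is $E(x)=(1-|x|)_+$. With $V(x)=\frac12E(x)-\frac14E(x-1)-\frac14E(x+1)$, we obtain

$$R^0(t)=\sum_{k\in\mathcal K}e^{i\pi x}q_ke^{-2\pi ixt},\qquad q_k=(E-V)(x)\,b_k-V(x)\cos((2j_0-1)\pi x),$$

where $b_k=\frac1N\sum_jb(j)\cos(2\pi x(j-\frac12))$, summed over a period. Two summations by parts give $|b_k|\lesssim\langle k\rangle^{-2}$. Since $b_{N+1}=-b_1\to-16/\pi^2$, we also have $q_{N+1}\to-4/\pi^2-1/4$ as $N\to\infty$.

Choose signs $\sigma_k=-\sigma_{-k}\in\{\pm1\}$ with $\sigma_kq_k\sin\pi x\le0$. Let $d_k$ be the smaller of $\langle k\rangle$ and the distance from $k$ to the nearest $k'\in\mathcal K$ with $\sigma_{k'}\ne\sigma_k$. Then

$$|q_k|/d_k\lesssim1/\langle k\rangle.\tag{13}$$

This is immediate if $d_k\ge\langle k\rangle/2$. Otherwise $q_kq_{k'}\le0$, and so $|q_k|\le|q_k-q_{k'}|\lesssim d_k/N+\langle k\rangle^{-2}$.

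**Step 2: the flow.** Let

$$\psi(\omega)=1-e^{-2\pi i\omega/N}\cos^2(T\omega).$$

For every $\zeta>0$, the function $\psi+\zeta$ is a multiplier.

Let $\sigma$ be the odd function equal to $\sigma_k$ on $(k-\frac12,k+\frac12)$ for $k\in\mathcal K$, to a parameter $\varsigma\in[-1,1]$ on $(0,\frac12)$, and to zero on the rest of $(0,\infty)$. Define

$$\vartheta=\big(\tfrac\pi2\sigma-\arg\psi\big)1_{[-2N,2N]},\qquad\Gamma(s)=\exp\Big(\frac i\pi\int\frac{\vartheta(\omega)\,d\omega}{s+3\gamma-i\omega}\Big).$$

The function $\Gamma$ is analytic and nonzero off the segment $\Sigma=-3\gamma+i[-2N,2N]$. It satisfies $\Gamma(\infty)=1$ and $|\Gamma-1|<0.7$ for $|s|\ge10N$. For $r>0$,

$$\arg\Gamma(-3\gamma+r+i\omega)=(P_r*\vartheta)(\omega).$$

We will need the value at $0$ to be $\kappa$. We have

$$\log\Gamma(0)=-\frac2\pi\int_0^{2N}\frac{\omega\,\vartheta(\omega)}{9\gamma^2+\omega^2}\,d\omega.$$

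There are three contributions.

- The term $\sigma$ on $(0,\frac12)$ contributes $-\varsigma(\log N+2\log(1/\varepsilon))+O(1)$.
- The rest of $\sigma$ contributes at most $\log N+O(1)$ in absolute value.
- The term $\arg\psi$ contributes $O(1)$. Indeed, $\operatorname{Re}\psi\ge\sin^2T\omega$ and $|\operatorname{Im}\psi|\le2\pi\omega/N$, so $|\arg\psi|\lesssim(\omega/N)^{1/3}|\sin T\omega|^{-2/3}$. The range $\omega\ge1/T$ then gives $O(1)$, and the range $\omega\le1/T$ gives $O(N^{-2/3}\gamma^{-1/3})=o(1)$.

For small $\varepsilon$, it follows that $\Gamma(0)>2\kappa$ at $\varsigma=-1$ and $\Gamma(0)<1/2$ at $\varsigma=1$.

We now make $\Gamma$ rational. First replace $\vartheta$ by

$$\vartheta_\zeta=\big((1-\zeta)\tfrac\pi2\sigma-\arg(\psi+\zeta)\big)1_{[-2N,2N]}.$$

This tends to $\vartheta$ in $L^1$ as $\zeta\downarrow0$, and $\sup_{\mathbb R}|\vartheta_\zeta+\arg(\psi+\zeta)|<\pi/2$. Next, concentrate the mass of $\vartheta_\zeta\,d\omega$ at the midpoints of a fine symmetric partition. Finally, replace the exponential by a Taylor polynomial.

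These approximations are continuous in $\varsigma$. They converge uniformly in $\varsigma$ and on $\{\operatorname{dist}(s,\Sigma)\ge\gamma/2\}$. Choosing $\varsigma$ by the intermediate value theorem, we obtain a real rational function $G$ with the following properties:

1. $G(\infty)=1$, $G(0)=\kappa$, and all poles and zeros lie within $\gamma/2$ of $\Sigma$;
2. $|G-1|<1$ for $|s|\ge10N$;
3. $\sup_\omega|\arg G(-2\gamma+i\omega)+\arg(\psi+\zeta)_\gamma(\omega)|<\pi/2$;
4. $|\arg G-\arg\Gamma|\le\gamma/N$ on $\operatorname{Re}s\ge-2\gamma$.

Apply (F3) to $1-G(10Ns)$, and put

$$A_\mu=10NA_0,\quad B=\frac{10N}{L-\mu}B_0,\quad C=C_0,\quad A=A_\mu-\mu BC.$$

Since $G(0)=\kappa$, the vector $\mathbf e=\mu A_\mu^{-1}B$ satisfies $C\mathbf e=1$ and $A\mathbf e=0$. The vector field $A_\mu z+B(\nabla f(Cz)-\mu Cz)$ is $20N$-Lipschitz. Properties 1 and 3, with Lemmas A.1 and A.2, show that the flow has rate $\gamma$.

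**Step 3: the phases seen by the Euler method.** For $k\in\mathcal K$, put $r_k=4\gamma-\eta k^2/2$ and $\rho_k=\tanh(Tr_k)$. We claim that

$$\arg G_\eta(\gamma+ik)=\tfrac\pi2\sigma_k-2\arg(w_k+\rho_k)+O(\gamma/d_k).\tag{14}$$

We have $r_k\asymp\gamma$ and $s_\eta(\gamma+ik)=-3\gamma+r_k+ik+O(h\gamma N+h^2N^3)$. The gradient of $\arg\Gamma$ near this point is $O(1/\gamma)$. Hence the left side of (14) equals

$$(P_{r_k}*\vartheta)(k)+O(\gamma/N)=\tfrac\pi2\sigma_k-(P_{r_k}*\arg\psi)(k)+O(\gamma/d_k).$$

Put $\alpha(\omega,c)=\arg(1-ce^{-2\pi i\omega/N})$, so that $\arg\psi(k+y)=\alpha(k+y,\cos^2Ty)$. For $c\in[0,1]$ and $|\omega-k|\le\langle k\rangle/2$, we have $|\partial_\omega^2\alpha|\lesssim\langle k\rangle^{-2}$. Therefore

$$|\alpha(k+y,c)+\alpha(k-y,c)-2\alpha(k,c)|\lesssim\min(1,y^2/\langle k\rangle^2).$$

Since $P_{r_k}$ and $\cos^2Ty$ are even, we may freeze the first argument of $\alpha$ at $k$, at a cost of $O(\gamma/\langle k\rangle)$.

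The frozen function factors as

$$1-e^{-2\pi ix}\cos^2Ty=\tfrac14\big(w_k+1+(w_k-1)e^{2iTy}\big)\big(w_k+1+(w_k-1)e^{-2iTy}\big).$$

Here $|w_k-1|<|w_k+1|$. Expanding the logarithms shows that averaging against $P_{r_k}$ replaces both exponentials by $e^{-2Tr_k}$. The resulting phase is $2\arg(w_k+\rho_k)$, which proves (14).

**Step 4: the measure.** Give $k\in\mathcal K$ the weight

$$m_k=\frac{|q_k|\,|1+\rho_k/\bar w_k|^2}{|G_\eta(\gamma+ik)|}.$$

In the variable $t=N\tau/2\pi$, the correlation at level $-\gamma$ is $R(t)=\sum_kR_ke^{-2\pi ixt}$. We have $w_k^2=2i\sin(\pi x)e^{-i\pi x}$ and $\rho_k/|w_k|\lesssim\varepsilon^2$. Thus (13), (14) and the choice of $\sigma_k$ give

$$R_k=e^{i\pi x}q_k(1+\rho_k/\bar w_k)^2+O(\gamma/\langle k\rangle).\tag{15}$$

Put $\rho=\tanh(4\gamma T)\sim4\pi\varepsilon^2N^{-1/2}$. Then $\rho_k=\rho\mp\frac\pi2\varepsilon N^{-2}x^2+O(N^{-3})$, so

$$(1+\rho_k/\bar w_k)^2=(1+\rho/\bar w_k)^2\mp\frac{\pi\varepsilon x^2}{N^2\bar w_k}+O\big(N^{-3/2}/\langle k\rangle\big).\tag{16}$$

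The middle term is the effect of the discretization. Its product with $b_k$ is $O(N^{-3/2}/\langle k\rangle)$.

Let $\mathcal H$ act on periodic sequences of mean zero by multiplying the coefficient of $e^{-2\pi ixj}$ by $1/\bar w_k$. Put $\tilde a=(1+\rho\mathcal H)^2a$ and $\tilde b=(1+\rho\mathcal H)^2b$. Since $w_k$ is $N$-periodic in $k$, (15) and (16) give $R=R^1+Y+\mathcal E$, where

$$R^1=\cos^2(\pi t)\,\mathcal I\tilde b-\sin^2(\pi t)\,\mathcal I\tilde a,\qquad Y=\mp\frac{\varepsilon}{4\pi N^2}\big(\sin^2(\pi t)\,\mathcal I\mathcal Ha\big)''.$$

The remainder $\mathcal E$ has coefficients $O(\gamma/\langle k\rangle)$. Since $|e^{-2\pi ixj}-1|\le2\pi|j|\langle k\rangle/N$ for integers $j$,

$$|\mathcal E(j)-\mathcal E(0)|\lesssim\varepsilon^2|j|/N,\qquad\|\mathcal E'\|_\infty+\|\mathcal E''\|_\infty\lesssim(\log N)/N.$$

To estimate $\mathcal H$, write $(1-s)^{-1/2}=\sum_{j\ge0}p_js^j$. The coefficients decrease, satisfy $p_j\lesssim(1+j)^{-1/2}$, and begin with $1,\frac12,\frac38$. The operator $\mathcal H$ is circular convolution with

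$$\iota(j)=p_j+\sum_{l\ge1}(p_{j+lN}-p_{lN})=p_j+O(N^{-1/2})\qquad(0\le j<N).$$

Similarly, $\mathcal H^2$ is circular convolution with $-j/N$. Consequently,

$$\tilde a\ge-1-O(\varepsilon^2),\qquad|\tilde b-b|\lesssim\varepsilon^2,\qquad\tilde b-b\text{ has increments }O(\varepsilon^2/N).\tag{17}$$

Also, $|\mathcal Ha|\lesssim N$, so by (F4) the functions $Y,Y',Y''$ are $O(\varepsilon/N)$. At the integers, $Y(j)=\mp\frac{\pi\varepsilon}{2N^2}\mathcal Ha(j)$, and

$$\mathcal Ha(1)-\mathcal Ha(0)=\begin{cases}N/4+O(\sqrt N),&j_0=1,\\-N/16+O(\sqrt N),&j_0=2.\end{cases}$$

For both methods, therefore, $Y(1)-Y(0)\le-\varepsilon/(11N)$.

We make one adjustment so that $0$ is a critical point. Since $(R^1)'(0)=0$, we have $R'(0)=O((\log N)/N)$. By (15), $R_{N+1}$ tends to a nonzero real multiple of $(1+\sqrt{8\pi}\,\varepsilon^2e^{i\pi/4})^2$, which is not real. We can thus arrange $R'(0)=0$ by multiplying $m_{\pm(N+1)}$ by a factor $1+O_\varepsilon((\log N)/N)$. This changes $R(j)-R(0)$ by only $O_\varepsilon(|j|N^{-2}\log N)$.

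After this adjustment, $D=R-R^1$ satisfies

$$\begin{gathered}D'(0)=0,\qquad\|D'\|_\infty+\|D''\|_\infty=O_\varepsilon\Big(\frac{\log N}N\Big),\\D(1)-D(0)\le-\frac{\varepsilon}{12N},\qquad|D(j)-D(0)|\lesssim\frac{\varepsilon|j|}N.\end{gathered}\tag{18}$$

**Step 5: the measure is a witness.** Let $-N/2<j\le N/2$. We have $b(1)=b(0)$, and $b(0)-b(j)\ge8|j|/N$ for $j\ne1$. By (17), $\tilde b(0)-\tilde b(j)\ge\beta_j$, where

$$\beta_j=\frac{|j|}{7N}\quad(j\ne1),\qquad\beta_1=-\frac{C_1\varepsilon^2}N$$

for an absolute constant $C_1$. All these numbers have modulus at most $1/14$.

For $t=j+y$ with $|y|\le1/2$,

$$R^1(0)-R^1(t)=\cos^2(\pi y)\sum_l\Phi(t-l)\big(\tilde b(0)-\tilde b(l)\big)+\sin^2(\pi y)\big(\tilde b(0)+\mathcal I\tilde a(t)\big).$$

In the first term, the index $l=j$ has weight at least $1-14y^2$, and the other weights sum to at most $14y^2$. This term is therefore at least $\beta_j-2y^2$. By (17), the second term is at least $2\sin^2\pi y\ge8y^2$. Hence

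$$R(0)-R(t)\ge\beta_j+6y^2-\big(D(t)-D(0)\big).$$

For $j=0$, (18) bounds the right side below by $(6-o(1))y^2\ge0$. For $j\ne0$, it gives the lower bound

$$\frac\varepsilon{13N}+6y^2-\|D'\|_\infty|y|\ge\frac\varepsilon{13N}-O_\varepsilon\Big(\frac{\log^2N}{N^2}\Big)>0.$$

Thus $R\le R(0)$ on all of $\mathbb R$. Since $R$ has mean zero, $R(0)\ge0$. The measure is therefore a witness at level $-\gamma$. Lemma A.3 gives a function $f\in\mathcal S_{\mu,L}$, in dimension at most $8N$, and Euler iterates with $\|z_k\|=e^{\gamma hk}\|z_0\|>0$.

Finally,

$$h=20^{11/4}\varepsilon^{-5/2}\,\gamma^{7/4}(20N)^{-11/4}.$$

For a prescribed large ratio of Lipschitz constant to rate, take the largest even square $N$ for which $20N^2/\varepsilon^2$ does not exceed that ratio. Rescale time to obtain the prescribed rate. The resulting Lipschitz bound lies between $\ell/4$ and $\ell$, which proves the theorem. ∎
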